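# Sharp limits for variable selection in logistic regression with the seamless $L_0$ penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the conditions for variable selection with the seamless $L_0$ (SELO) penalty can be weakened in logistic regression. We consider deterministic designs with $p\log n=o(n)$ whose information matrix is well conditioned and stable near the true parameter. The signal variables have bounded weighted $r$th moments, $2\le r\le4$, which is automatic for $r=2$. We show that the critical order of the smallest nonzero coefficient is $n^{-r/(2r+4)}$. Above this order, a suitably tuned global SELO estimator selects the true model, whatever its size. Below it, there are designs on which no method is uniformly consistent, although the information matrix is asymptotically a multiple of the identity. The exponent $1/5$ assumed by Li, Wang and Lin (2012) can therefore be raised to $1/4$, or to $1/3$ with fourth moments, and no further. We also study BIC tuning when $p\le n^{1/2-c}$ and the coefficients are at least of order $n^{-1/5}$. It is consistent for true models of size $O(\log n)$. Without higher moments this order cannot be increased, even for independent and identically distributed observations.

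**Key words:** BIC; Logistic regression; Minimax lower bound; Minimum signal; Moment problem; Oracle property; SELO penalty.

## 1 Introduction

Logistic regression is the usual model for relating a binary outcome, such as disease status, to many predictors. Whether the relevant predictors can be found depends on the sample size $n$, the number of predictors $p$, the number $s$ of nonzero coefficients, and their smallest magnitude $\rho_n$. In linear regression with a well-conditioned design, the critical order of $\rho_n$ is the familiar $\sqrt{\log p/n}$ (Wainwright 2009).

Dicker et al. (2013) introduced the SELO penalty as a continuous substitute for the $L_0$ penalty. Li et al. (2012) extended it to generalized linear models and proved the oracle property for $p^5/n\to0$, under the moment conditions of Fan and Peng (2004). For BIC tuning they added four conditions, labelled (E)–(H) and adapted from Chen and Chen (2012). These bound the eigenvalues of the information matrix, keep it stable near the true parameter, limit individual covariate values, and require $\rho_n>Cn^{-1/5}$. To exclude overfitting they also assumed $\log p=o(\log n)$ and $s=o(\log n)$. They described the last assumption as restrictive.

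Other work has allowed larger true models under further assumptions on the design. Fan and Lv (2011) obtained the oracle property for $s=o(n^{1/3})$. Luo and Chen (2011) proved consistency of the extended BIC for bounded covariates, $\rho_n\ge Cn^{-1/4}$ and $s=O(n^{b})$ with $b<1/3$; see also Fan and Tang (2013) and Barber and Drton (2015). Lee et al. (2025) reached $n\rho_n^2\gtrsim\log p$ with a Bayesian procedure when $s^3\log p=o(n)$. Li and Lu (2026) reached it for bounded logistic designs with directional moment conditions, when $s^2\log p=o(n)$ and $s^3=o(n\log p)$.

The closest negative results that we know concern particular statistics. Maximum likelihood can fail when nuisance parameters are numerous (Neyman and Scott 1948; Portnoy 1988; Sur and Candès 2019), and the likelihood ratio can be much larger than Wilks' theorem suggests (Chardon et al. 2026). Such results leave open whether another method could succeed.

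In this paper, we prove an upper bound for SELO and a matching lower bound for all methods, for logistic regression with a deterministic design. Under the eigenvalue and stability conditions and an $r$th moment condition, both bounds are governed by
$$\Lambda_r=n(s/n)^{r/2},\qquad 2\le r\le 4 .$$
Apart from the usual logarithmic term, $\Lambda_r$ is the critical order of $n\rho_n^2$. This gives the best possible exponent in (H). It also shows that uniformly root-$n$ estimation can be impossible once $s/n^{1-2/r}\to\infty$. A separate example shows that, under (E)–(H) alone, the logarithmic restriction on $s$ is needed for BIC.

The lower bound compares two mixtures, as in Lepski et al. (1999) and Cai and Low (2011). The mixing densities adapt the example of Stieltjes (1894) and Heyde (1963) of distinct laws with the moments of a lognormal law. The resulting loss of identification is related in spirit to that in binary panel models (Chamberlain 2010). What is new is a design on which it occurs while the likelihood remains uniformly close to quadratic.

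Section 2 defines the estimators, and Section 3 states the results. Section 4 describes the two extremal designs. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

## 2 Methods

### 2.1 Logistic regression

Let $X_i=(1,X_{i1},\ldots,X_{ip})^T$ be deterministic, and let $Y_1,\ldots,Y_n$ be independent binary responses with logits $X_i^T\beta^*$. With $b(\theta)=\log(1+e^\theta)$, the log-likelihood, score and information are
$$\ell_n(\beta)=\sum_i\{Y_iX_i^T\beta-b(X_i^T\beta)\},\quad U(\beta)=\nabla\ell_n(\beta),\quad H_n(\beta)=\sum_i b''(X_i^T\beta)X_iX_i^T .$$
Write $\alpha(\beta)=\{j\ge1:\beta_j\ne0\}$. We call $\beta$ a *candidate* if $|\alpha(\beta)|\le K$. Taking $K=p$ imposes no restriction, while a smaller $K$ allows $p>n$.

### 2.2 The SELO estimator and its tuning

The SELO estimator $\hat\beta_{\lambda,\tau}$ is any global minimizer, over the candidates, of
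$$Q(\beta)=-\frac1n\ell_n(\beta)+\lambda\sum_{j=1}^p\varphi(|\beta_j|),\qquad \varphi(t)=\log_2\Big(1+\frac{t}{t+\tau}\Big).\tag{1}$$
Tuning parameters are compared through
$$\mathrm{GIC}(\beta)=-2\ell_n(\beta)+a_n|\alpha(\beta)| .\tag{2}$$
The choice $a_n=\log n$ gives BIC.

## 3 Theoretical Properties

### 3.1 Problem setup and notation

Let $\alpha^*=\alpha(\beta^*)$, $s=|\alpha^*|$ with $1\le s\le K$, and $\rho_n=\min_{j\in\alpha^*}|\beta_j^*|$. Put $U=U(\beta^*)$, $H=H_n(\beta^*)$, $W_i=b''(X_i^T\beta^*)$ and $\|v\|_H^2=v^THv$. For a set $T$ of at most $K$ null variables, $V_T$ is the space of vectors that vanish outside $\{0\}\cup\alpha^*\cup T$.

A subscript $*$ denotes restriction to the coordinates $\{0\}\cup\alpha^*$. The linearized oracle estimator is $\bar\beta=\beta^*+H_*^{-1}U_*$, with the second term padded by zeros.

We use the following conditions, for all large $n$ and all such $T$.

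**(E)** $C_1n\|v\|^2\le\|v\|_H^2\le C_2n\|v\|^2$ for $v\in V_T$, where $C_1,C_2>0$ are constants.

**(F)** For each $\epsilon>0$ there is $\delta(\epsilon)>0$ such that, for large $n$, $|v^T\{H_n(\beta)-H\}v|\le\epsilon\|v\|_H^2$ whenever $\beta,v\in V_T$ and $\|\beta-\beta^*\|\le\delta(\epsilon)$.

**(G)** $\max_{i,j}X_{ij}^2/H_{jj}=o(1/\log n)$.

**(H)** $\rho_n>Cn^{-1/5}$ for some $C>0$.

**(M$_r$)** $(ns)^{-1}\sum_{j\in\alpha^*}\sum_iW_i|X_{ij}|^r\le C_3$, for a fixed $r\in[2,4]$.

When $K=p$, conditions (E)–(H) are those of Li et al. (2012). Condition (M$_2$) follows from (E). Their condition (B) bounds the fourth moments of the score for a random design. Since $E\{(Y_i-b'(X_i^T\beta^*))^4\mid X_i\}\ge W_i/4$, it makes the left side of (M$_4$) bounded in probability.

Note that $s^2/n\le\Lambda_r\le s$. Also, $\theta^2b''(\theta)\le1$ gives $\|\beta^*\|_H^2\le n$, so (E) implies
$$s\rho_n^2\le\|\beta^*\|^2\le1/C_1 .\tag{3}$$

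### 3.2 The oracle property of SELO

**Theorem 1** *Assume (E), (F), (M$_r$) and $K\log(np)=o(n)$. Let $a_n\to\infty$ with $\limsup 2\log(1+p-s)/a_n<\gamma<1$. Let $\lambda_n=a_n/(2n)$ and $0<\tau_n=O\{(ns)^{-1/2}\}$. There is a constant $C_0$, depending only on $\gamma$, $C_1$ and $\delta(\cdot)$, with the following property. If*
$$n\rho_n^2\ge C_0(a_n+\log s),$$
*then $\hat\beta_{\lambda_n,\tau_n}$ exists with probability tending to 1, and every candidate $\hat\beta$ with $\mathrm{GIC}(\hat\beta)\le \mathrm{GIC}(\hat\beta_{\lambda_n,\tau_n})$ satisfies the following.*

*(i) [Error bound]*
$$a_n|\alpha(\hat\beta)\triangle\alpha^*|+\|\hat\beta-\bar\beta\|_H^2=O_p(ns\tau_n^2)+\begin{cases}o_p(\Lambda_r),&r<4,\\ O_p(\Lambda_4),&r=4.\end{cases}$$

*(ii) [Model selection consistency] $P\{\alpha(\hat\beta)=\alpha^*\}\to1$, provided $\Lambda_r=O(a_n)$ when $r<4$, or $\Lambda_4=o(a_n)$ when $r=4$.*

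*(iii) [Asymptotic normality] Suppose that $ns\tau_n^2\to0$, and that $s=O(n^{1-2/r})$ when $r<4$, or $s=o(\sqrt n)$ when $r=4$. Then $v^TH(\hat\beta-\beta^*)\to N(0,1)$ in distribution for every sequence $v\in V_\emptyset$ with $\|v\|_H=1$.*

The theorem covers SELO at $(\lambda_n,\tau_n)$, SELO tuned by (2) over any grid containing this pair, and best subset selection by (2). Condition (G) is not needed. With $r=4$ and $a_n=3\log(np)$, part (ii) gives selection at the usual signal strength for $s^2=o\{n\log(np)\}$. This range is wider than those quoted in Section 1, although the design assumptions are not nested.

### 3.3 A lower bound for all procedures

Let $w=b''(1)$ and $\Gamma_n=\min(\Lambda_r,\sqrt n)$.

**Theorem 2** *Let $2\le r\le4$, $s=o(n)$, $\Gamma_n\to\infty$ and $K=p=s+1$. Let $\mu_n>0$ satisfy $n\mu_n^2=o(\Gamma_n)$. There are deterministic designs and parameter sets $\Theta_0,\Theta_1$, with $\beta_p=0$ on $\Theta_0$ and $\beta_p=\mu_n$ on $\Theta_1$, for which the following hold.*

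*(a) [Regularity] Uniformly on $\Theta_0\cup\Theta_1$, we have $\beta_j=\{1+o(1)\}s^{-1/2}$ for $1\le j\le s$ and $\|H_n(\beta)/n-wI\|\to0$. Conditions (E), (F) and (M$_r$) hold there with absolute constants, and (G) holds if $s\ge\log n$.*

*(b) [Impossibility of selection] Every selection rule $\hat\alpha$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\beta\in\Theta_0\cup\Theta_1}P_\beta\{\hat\alpha\ne\alpha(\beta)\}\ge\tfrac12 .$$

*(c) [Impossibility of root-$n$ estimation] There are unit vectors $f$ supported on $\{1,\ldots,s\}$ such that, for every estimator $\hat\beta$ and every fixed $x$,*
$$\sup_{\beta\in\Theta_0}P_\beta\{\sqrt n\,|f^T(\hat\beta-\beta)|>x\}\to1 .$$

Part (b) matches Theorem 1(ii). The cap $\sqrt n$ in $\Gamma_n$ costs nothing: by (3), $n\rho_n^2=o(\Lambda_r)$ already implies $n\rho_n^2=o(\sqrt n)$. Part (c) shows that the order $n^{1-2/r}$ in Theorem 1(iii) cannot be increased, even for an estimator that knows the true model.

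Together the two theorems give the best possible form of (H).

**Corollary 1** *Assume (E), (F), (M$_r$), $K\log(np)=o(n)$ and $\log p=o(n^{2/(r+2)})$.*

*(a) [Sufficiency] Suppose that $\rho_n\ge Cn^{-r/(2r+4)}$ for some $C>0$ when $r<4$, or that $n^{1/3}\rho_n\to\infty$ when $r=4$. Take $\tau_n=(np)^{-1/2}$ and $\lambda_n=c\,n^{-r/(r+2)}$, with $c>0$ small enough. Then SELO selects the true model with probability tending to 1, with no further condition on $s$.*

*(b) [Necessity] For every positive sequence $\mu_n=o(n^{-r/(2r+4)})$, there are designs and parameter sets satisfying these assumptions, (G) and $\rho_n\ge\mu_n$, on which no selection rule is uniformly consistent.*

### 3.4 Tuning parameter selection by BIC

Take $K=p$ and $a_n=\log n$, and let the tuning grid contain the pair in Theorem 1.

**Corollary 2** *Assume (E), (F), (H) and $p\le n^{1/2-c}$ for some $c>0$. Then SELO/BIC selects the true model with probability tending to 1 if either $s=O(\log n)$ or (M$_4$) holds.*

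Theorem 1 may be applied conditionally on a random design. Hence, for logistic regression under the fourth moment condition of Li et al. (2012), their growth conditions on $p$ and $s$ can all be replaced by $p\le n^{1/2-c}$. Without higher moments, the logarithm is the exact limit.

**Theorem 3** *Let $s/\log n\to\infty$, $s=O(n^{2/5})$, $p=s+1$ and $\beta^*=(0,s^{-1/2},\ldots,s^{-1/2},0)^T$. There are covariate distributions, depending on $n$, with $|X_i^T\beta^*|=1$, such that independent sampling gives the following.*

*(a) [Regularity] On design events of probability tending to 1, conditions (E)–(H) hold and $\|H/n-wI\|\to0$.*

*(b) [Inconsistency of BIC] With probability tending to 1, the full maximum likelihood estimator has a smaller BIC than every $\beta$ with $\alpha(\beta)=\alpha^*$. With probability tending to 1, SELO/BIC therefore misses the true model on any grid containing some $\lambda\in[0,1/(np)]$.*

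The bound $s=O(n^{2/5})$ is forced by (H) and (3). The example has a single null variable, so its failure is unrelated to multiplicity.

## 4 Examples

Let $e_0,e_p\in\mathbb R^{p+1}$ be the coordinate vectors of the intercept and of the last variable. On coordinates $1,\ldots,s$ we use the orthonormal cosine basis
$$f_0(j)=s^{-1/2},\qquad f_k(j)=\sqrt{2/s}\,\cos\{\pi k(j-\tfrac12)/s\},\quad 1\le k<s .$$

**Example 1** (for Theorem 2). Put $m_h=2\pi e^{-4\pi^2/h}$, and let $h\to0$ so slowly that
$$h^2m_h^2\,\Gamma_n/(1+n\mu_n^2)\to\infty.\tag{4}$$
Set
$$N=\lfloor h\Gamma_n\rfloor,\quad L=\sqrt{whn},\quad J=\lceil L/h\rceil,\quad d_l=(l-J-\tfrac12)h,\quad f=N^{-1/2}\sum_{g=1}^Nf_g .$$
The design contains $N$ *ladders*. Ladder $g$ consists of the rows
$$e_0+Lf_g-d_lf_0,\qquad l=1,\ldots,2J .$$
The ladders use $2NJ=O(\sqrt h\,n)=o(n)$ rows. The remaining rows are
$$X_i=e_0+\xi_{i0}f_0+\sum_{k>N}\xi_{ik}f_k+\zeta_i(e_p+hf),$$
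with signs $\xi_{ik},\zeta_i=\pm1$ that are fixed in the Appendix. The parameter sets are
$$\Theta_0=\Big\{f_0+\sum_{g=1}^Nz_gf_g:\ \sum_g z_g^2\le n^{-1/2}\Big\},\qquad \Theta_1=\Theta_0+\mu_ne_p .$$

Each ladder is a steep dose–response experiment for one location $z_g$. Its likelihood is nearly that of a normal location model, but its sufficient statistic is an integer. A ripple of the right frequency in the distribution of $z_g$ is invisible to this statistic, and yet it shifts the mean of $z_g$. These shifts accumulate in $f^T\beta$. The remaining rows see $\beta_p$ only through $\beta_p+hf^T\beta$, so the accumulated shift can hide a nonzero $\beta_p$.

**Example 2** (for Theorem 3). Let $h\to0$ with $sh^3/\log n\to\infty$, and put $L=\sqrt{hn/s}$. Let $\xi_0$, $\zeta$ and the $s$ coordinates of $\xi$ be independent random signs. Write $\xi^\perp=\xi-(f_0^T\xi)f_0$, placed on coordinates $1,\ldots,s$. Each row is drawn as
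$$X_i=\begin{cases}e_0+\xi_0f_0+\xi^\perp+\zeta e_p&\text{with probability }1-s/n,\\ e_0-f_0+L\xi^\perp+Le_p&\text{with probability }s/n.\end{cases}$$
Rows of the second kind are called *marked*. They carry a vanishing share of the information. Their fitted probabilities are biased in a common direction, and the null variable absorbs that bias.

## 5 Discussions

For deterministic logistic designs satisfying (E), (F) and (M$_r$), we have found the critical signal order $n^{-r/(2r+4)}$ and shown that SELO attains it, up to an arbitrarily slowly growing factor when $r=4$. The obstruction is invisible in the information matrix, which in both examples is asymptotically a multiple of the identity.

The results have several limits. Theorem 2 uses a deterministic design, as in Chen and Chen (2012), and we do not know the critical order for independently sampled rows. Neither example is claimed to satisfy the third-derivative condition (C) of Li et al. (2012). The constant $m_h$ is extremely small, so Example 1 limits what can be proved from these conditions and says little about moderate samples. Finally, Theorem 1 concerns global minimizers, which coordinate descent need not find.

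## Appendix

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is large.

### A.1. Proof of Theorem 1

Fix $\epsilon<1/10$ with $1-7\epsilon>\gamma$, and let $\delta=\delta(\epsilon)$. For $v\in V_T$ with $\|v\|\le\delta$, condition (F) gives
$$\log Ee^{v^TU}=\int_0^1(1-t)\,v^TH_n(\beta^*+tv)v\,dt\in\Big[\frac{1-\epsilon}2\|v\|_H^2,\ \frac{1+\epsilon}2\|v\|_H^2\Big].\tag{A.1}$$
For $v\in V_T$ with $\|v\|_H=1$, Chernoff's bound then yields
$$P(v^TU>y)\le e^{-y^2/(2+2\epsilon)},\qquad 0\le y\le\delta\sqrt{C_1n}.\tag{A.2}$$
Since (A.1) holds for every $\epsilon$, the moment generating function of $v^TU$ converges to that of $N(0,1)$. The same argument applies to $v^TU(\beta')$ under $P_{\beta'}$, whenever $\beta'\in V_\emptyset$ and $\|\beta'-\beta^*\|\to0$.

Define
$$\theta_i=X_i^T\beta^*,\quad q_i=X_{i*}^TH_*^{-1}X_{i*},\quad v_i=H_*^{-1}X_{i*}/\sqrt{q_i}\in V_\emptyset,\quad t_i=X_i^T(\bar\beta-\beta^*)=\sqrt{q_i}\,v_i^TU .$$
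Here $\|v_i\|_H=1$. With $R_i=b'(\theta_i+t_i)-b'(\theta_i)-W_it_i$, we have
$$U(\bar\beta)=\{U-H(\bar\beta-\beta^*)\}-\sum_iR_iX_i .\tag{A.3}$$

**Lemma 1** *The quantity $D_n=\sum_iR_i^2/W_i$ is $o_p(\Lambda_r)$ if $r<4$, and $O_p(\Lambda_4)$ if $r=4$.*

**Proof** We first show that $q_i\to0$ uniformly over the rows with $|\theta_i|\le n^{1/4}\sqrt{q_i}$. Otherwise, along a subsequence, some such row has $q_i\ge c$. The parameter $\beta'=\beta^*-\theta_iv_i/\sqrt{q_i}$ satisfies $X_i^T\beta'=0$ and $\|\beta'-\beta^*\|=O(n^{-1/4})$. Under $P_{\beta'}$, the characteristic function of $v_i^TU(\beta')$ therefore converges to $e^{-t^2/2}$ uniformly on compact sets. But row $i$ contributes the factor $\cos(t\sqrt{q_i}/2)$, which vanishes at $t=\pi/\sqrt{q_i}\le\pi/\sqrt c$. This is a contradiction.

We can thus choose $\bar q_n\to0$ with $\bar q_n\ge n^{-1/4}$ such that $q_i>\bar q_n$ implies $|\theta_i|>n^{1/4}\sqrt{q_i}\ge n^{1/8}$. Since $|b'''|\le b''$, we have $R_i^2/W_i\le W_it_i^4e^{2|t_i|}$.

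By (A.2), $\max_i|v_i^TU|\le n^{1/4}/8$ with probability tending to 1. On this event, each row with $q_i>\bar q_n$ has $|t_i|\le|\theta_i|/8$ and $W_i\le e^{-|\theta_i|}$. These rows contribute at most $Cn\exp(-n^{1/8}/2)=o(1/n)=o(\Lambda_r)$ to $D_n$.

For the other rows, (A.1) with $v=\pm3v_i$ gives $E(t_i^4e^{2|t_i|})\le Cq_i^2$. Their expected contribution is at most $C\bar q_n^{\,2-r/2}\sum_iW_iq_i^{r/2}$. Finally, by (E), Hölder's inequality and (M$_r$),
$$\sum_iW_iq_i^{r/2}\le(C_1n)^{-r/2}(s+1)^{r/2-1}\sum_iW_i\Big(1+\sum_{j\in\alpha^*}|X_{ij}|^r\Big)\le C\Lambda_r .\qquad\square$$

For a candidate $\beta$, write
$$T=\alpha(\beta)\setminus\alpha^*,\qquad x=\|\beta-\bar\beta\|_H,\qquad k=\#\{j\in\alpha^*:|\beta_j|<\rho_n/4\}.$$
Put $x_n=\delta\sqrt{C_1n}/2$, $\Phi(x)=x\min(x,x_n)$ and $\mathcal E(\beta)=\Phi(x)+a_n(|T|+k)$.

**Lemma 2** *For $C_0$ large enough, there are random variables $G_T$ with $\max_TG_T^2=o_p(n)$ such that, with probability tending to 1, every candidate satisfies*
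$$2\{\ell_n(\bar\beta)-\ell_n(\beta)\}\ge\epsilon\Phi(x)-\frac{G_T^2}{1-2\epsilon},\qquad \epsilon\Phi(x)\ge4a_nk,\tag{A.4}$$
$$\mathrm{GIC}(\beta)-\mathrm{GIC}(\bar\beta)\ge\frac\epsilon2\mathcal E(\beta)-CD_n.\tag{A.5}$$

**Proof** Let $Z_T$ be the maximum of $v^TU$ over the $H$-unit ball of the $H$-orthogonal complement of $V_\emptyset$ in $V_T$. This complement has dimension $|T|$. The term in braces in (A.3) annihilates $V_\emptyset$ and agrees with $U$ on the complement. By the Cauchy–Schwarz inequality,
$$v^TU(\bar\beta)\le G_T\|v\|_H\quad(v\in V_T),\qquad G_T=Z_T+\sqrt{D_n}.$$

Let $y_n=\min\{(1-4\epsilon)a_n,\,4\log(np)\}$, so that $Ky_n=o(n)$. Applying (A.2) on an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^{|T|}$ points gives
$$P(Z_T^2>|T|y_n)\le\big\{(3/\epsilon)e^{-(1-3\epsilon)y_n/2}\big\}^{|T|}.$$
The assumption on $a_n$ implies $(p-s)e^{-(1-3\epsilon)y_n/2}\to0$. So the sum of these bounds over nonempty $T$ tends to zero. Hence $\max_TG_T^2=o_p(n)$, and with probability tending to 1, for all $T$,
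$$\frac{G_T^2}{1-2\epsilon}\le\frac{(1+\epsilon)Z_T^2+(1+1/\epsilon)D_n}{1-2\epsilon}\le(1-\epsilon)a_n|T|+CD_n .\tag{A.6}$$

Since $E\|\bar\beta-\beta^*\|_H^2=s+1=o(n)$, we may assume $\|\bar\beta-\beta^*\|\le\delta/2$. Using (F) up to $H$-distance $x_n$ from $\bar\beta$, and concavity beyond it, we obtain
$$2\{\ell_n(\bar\beta)-\ell_n(\beta)\}\ge(1-\epsilon)\Phi(x)-2G_Tx .$$
The first inequality in (A.4) follows by completing the square when $x\le x_n$, and from $2G_T\le(1-2\epsilon)x_n$ when $x>x_n$.

Each $\bar\beta_j-\beta_j^*$ equals $v^TU$ for some $v\in V_\emptyset$ with $\|v\|_H^2\le1/(C_1n)$. If $C_0\ge16/C_1$, then (A.2) and a union bound give $\min_{j\in\alpha^*}|\bar\beta_j|\ge\rho_n/2$ with probability tending to 1. In that case $x\ge\sqrt{C_1nk}\,\rho_n/4$, and this lower bound is at most $\sqrt n/4$ by (3). Therefore
$$\Phi(x)\ge \frac{C_1}{16}\min(1,2\delta\sqrt{C_1})\,nk\rho_n^2 ,$$
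which gives the second inequality in (A.4) for large $C_0$. Finally, (A.5) follows from (A.4), (A.6) and $|\alpha(\beta)|-s\ge|T|-k$. $\square$

We now treat the penalty. Write $\tau=\tau_n$ and $\nu=\tau\sqrt{ns}=O(1)$. Direct calculation shows that, for $t>0$,
$$0\le1-\varphi(t)\le\frac\tau{t+\tau},\qquad 0\le\varphi'(t)\le\frac\tau{t^2},\qquad-\varphi''(t)\ge\frac{\tau}{(t+\tau)^3}.$$
The bound on $\varphi'$ and $n\rho_n^2\ge C_0a_n$ give
$$a_n\sum_{j\in\alpha^*:\,|\beta_j|\ge\rho_n/4}\big|\varphi(|\beta_j|)-\varphi(|\bar\beta_j|)\big|\le C\nu x .\tag{A.7}$$

If $Q(\beta)\le Q(\bar\beta)$, then $2\{\ell_n(\bar\beta)-\ell_n(\beta)\}\le a_nk+C\nu x$. By (A.4), this forces $x\le x_n$, with probability tending to 1. So a global minimizer $\tilde\beta=\hat\beta_{\lambda_n,\tau_n}$ exists, and it lies within $\delta$ of $\beta^*$.

At a nonzero coordinate $j\ge1$ of $\tilde\beta$, the second-order condition gives $-a_n\varphi''(|\tilde\beta_j|)\le2H_n(\tilde\beta)_{jj}\le4C_2n$. Hence
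$$\{1-\varphi(|\tilde\beta_j|)\}^3\le4C_2n\tau^2/a_n\to0 .$$
We have the identity $\mathrm{GIC}(\beta)=2nQ(\beta)+a_n\sum_{j\in\alpha(\beta)}\{1-\varphi(|\beta_j|)\}$. Using it with (A.7), and evaluating $T,k,x$ at $\tilde\beta$,
$$\mathrm{GIC}(\tilde\beta)-\mathrm{GIC}(\bar\beta)\le o(1)\,a_n(|T|+k)+C\nu x\le\frac\epsilon4\mathcal E(\tilde\beta)+C\nu^2 .$$
Comparison with (A.5) bounds $\mathcal E(\tilde\beta)$ by $C(D_n+\nu^2)$, and so the left side has a bound of the same form.

Applying (A.5) to $\hat\beta$ now gives $\mathcal E(\hat\beta)\le C(D_n+\nu^2)=o_p(n)$. In particular $\Phi(x)=x^2$ at $\hat\beta$. Since $|\alpha(\hat\beta)\triangle\alpha^*|\le|T|+k$, Lemma 1 proves (i), and (ii) follows. Under the conditions of (iii), $\|\hat\beta-\bar\beta\|_H=o_p(1)$, while $v^TH(\bar\beta-\beta^*)=v^TU\to N(0,1)$. This proves (iii). $\square$

### A.2. Proof of Theorem 2

We use the following fact (Vershynin 2018, Theorem 4.6.1). For an $n'\times p'$ matrix $\Xi$ of independent random signs, with probability at least $1-2e^{-t^2}$, all unit vectors $v$ satisfy
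$$\big|\|\Xi v\|-\sqrt{n'}\big|\le C(\sqrt{p'}+t).\tag{A.8}$$

**Lemma 3** *Let $\Xi$ have $n'\le n$ rows and $p'=o(n)$ columns, where $n'/n\to1$. Let its first column consist of ones and its other entries of independent random signs. Put $X_i=A\Xi_i$ with $\|A\|\le2$. On events of probability tending to 1, for each fixed $\delta\le1/10$ and uniformly over $\|v\|\le\delta$ and $\theta_i\in\{-1,1\}$,*
$$\Big\|\frac1n\sum_ib''(\theta_i+X_i^Tv)X_iX_i^T-wAA^T\Big\|\le C\sqrt\delta+o(1).$$

**Proof** Multiplying each row by an independent sign changes no Gram matrix, so (A.8) applies. It gives $\|\Xi^T\Xi/n-I\|=o(1)$. Apply it also to every set of $m$ rows, with $t^2=2m\log(en/m)$. The total failure probability is at most $2\sum_{m\le n}(m/en)^m\to0$. So every submatrix with $m$ rows has squared norm at most $C\{p'+m\log(en/m)\}$.

At most $8\delta n$ rows have $|X_i^Tv|>\sqrt\delta$. Their effect on the displayed norm is at most $C\delta\log(e/\delta)+o(1)$. On every other row the weight is within $\sqrt\delta$ of $w$. $\square$

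The next lemma is the source of the lower bound.

**Lemma 4** *Let $0<h\le1$ and $J\ge1$. Let $P_t$ be the law of $2J$ independent binary variables with logits $t-d_l$. There are densities $\pi_u$, $|u|\le1$, such that $\int P_t\,\pi_u(t)\,dt$ does not depend on $u$, and*
$$\int t\,\pi_u(t)\,dt=um_h,\qquad\int t^2\pi_u(t)\,dt\le4h .$$

**Proof** Let $S(y)=\sum_ly_l-J$, an integer, and let $\psi(t)=E_0e^{tS}$. Then $P_t(y)=P_0(y)e^{tS(y)}/\psi(t)$. The $d_l$ are symmetric about zero, so $\psi$ is even and $\psi\ge1$. The function $b''$ is unimodal, with integral 1 and maximum $1/4$. Hence $(\log\psi)''(t)=\sum_lb''(t-d_l)\le1/h+1/4$, and so $\psi(t)\le e^{3t^2/(4h)}$.

Define
$$\pi_u(t)=I_h^{-1}\psi(t)e^{-t^2/h}\{1+u\sin(4\pi t/h)\},\qquad I_h=\int\psi(t)e^{-t^2/h}dt\ge\sqrt{\pi h}.$$
This is a density because the sine is odd. For the same reason, its second moment does not depend on $u$ and is at most $(\pi h)^{-1/2}\int t^2e^{-t^2/(4h)}dt=4h$.

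For real $z$, the Gaussian integral gives
$$\int e^{zt-t^2/h}\sin(4\pi t/h)\,dt=e^{-4\pi^2/h}\sin(2\pi z)\int e^{zt-t^2/h}dt .\tag{A.9}$$
The right side vanishes at every integer $z$. Taking $z=S(y)$ shows that $\int P_t(y)\pi_u(t)\,dt$ does not depend on $u$.

Differentiating (A.9) at an integer $z$ gives
$$\int te^{zt-t^2/h}\sin(4\pi t/h)\,dt=m_h\int e^{zt-t^2/h}dt .$$
Average this over $z=S$ under $P_0$ and divide by $I_h$. Since $\pi_0$ is even, the mean of $\pi_u$ is $um_h$. $\square$

**Proof of (a)** Draw the signs in Example 1 at random. Each entry of a non-ladder row then has a bounded eighth moment. By Chebyshev's inequality and a union bound, these rows satisfy
$$\max_j\frac1n\sum_iX_{ij}^4\le C\tag{A.10}$$
with probability $1-O(p/n)$. Fix signs for which (A.10) and the conclusion of Lemma 3 hold. At $\beta=f_0$ these rows have logits $\pm1$. Their matrix $A$ satisfies $\|AA^T-(I-\Pi)\|=O(h)$, where $\Pi=\sum_{g=1}^Nf_gf_g^T$.

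Now consider the ladders. Let $\|\beta-f_0\|\le\delta\le1/10$ and $z_k=f_k^T\beta$. The logits $\theta_{gl}=\beta_0+Lz_g-d_lz_0$ of ladder $g$ form an arithmetic progression with step $hz_0$, where $|z_0-1|\le\delta$. Their range contains $[-L/2,L/2]$, and $L\to\infty$ by (4). Comparison with integrals gives, uniformly in $g$ and $\beta$,
$$\sum_lb''(\theta_{gl})=\frac{1+O(\delta)+o(1)}h,\qquad\sum_lb''(\theta_{gl})(1+\theta_{gl}^2)\le\frac Ch .\tag{A.11}$$

The inner product of a unit vector $v$ with a ladder row is $Lf_g^Tv+(v_0-d_lf_0^Tv)$. By (A.11), the weighted sum of squares of the first term is $wn\,v^T\Pi v\,\{1+O(\delta)+o(1)\}$. Since $|d_l|\le C(1+|\theta_{gl}|+L|z_g|)$, that of the second term is at most
$$\frac Ch\Big(N+L^2\sum_{g=1}^Nz_g^2\Big)\le C(\sqrt n+n\delta^2).$$
We bound the cross term by the Cauchy–Schwarz inequality and add the non-ladder rows. For each fixed $\delta\le1/10$ this gives
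$$\sup_{\|\beta-f_0\|\le\delta}\|H_n(\beta)/n-wI\|\le C\sqrt\delta+o(1).\tag{A.12}$$
The set $\Theta_0\cup\Theta_1$ lies within $n^{-1/4}+\mu_n\to0$ of $f_0$. So (A.12) yields (E), (F) and $\|H_n(\beta)/n-wI\|\to0$ uniformly on it.

On this set, $|\beta_j-s^{-1/2}|\le\sqrt{2N/s}\,n^{-1/4}\le\sqrt{2h/s}$ for $1\le j\le s$. Apart from the intercept, ladder entries are at most $CL/\sqrt s$ in absolute value. By (A.11), their contribution to (M$_r$) is at most
$$C\frac N{nh}\Big(\frac{hn}s\Big)^{r/2}\le \frac{CN}{\Lambda_r}\le C .$$
The other rows are covered by (A.10). Finally, $\max_{i,j}X_{ij}^2/H_{jj}\le C(h/s+n^{-1/2})$, which gives (G) when $s\ge\log n$.

**Proof of (b)** Given $u$ and $\beta_p$, draw $t_1,\ldots,t_N$ independently from $\pi_u$, and set
$$\beta=f_0+L^{-1}\sum_{g=1}^Nt_gf_g+\beta_pe_p .$$
By Markov's inequality, $\beta-\beta_pe_p\in\Theta_0$ with probability at least $1-4h/w$. The variable $f^T\beta$ has mean $u\Delta$, where $\Delta=\sqrt N\,m_h/L$, and variance at most $4/(wn)$. By (4),
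$$nh^2\Delta^2/(1+n\mu_n^2)\to\infty .\tag{A.13}$$

Ladder $g$ has logits $t_g-d_l$. By Lemma 4, the marginal law of all the ladder responses does not depend on $(u,\beta_p)$. The other rows have logits $\xi_{i0}+\zeta_i\eta$, where $\eta=\beta_p+hf^T\beta$. Their law has Kullback–Leibler divergence at most $n\eta^2/8$ from the law with $\eta=0$.

Let $\mathbb Q$ be the product of the common ladder law and the law of the other responses at $\eta=0$. By Pinsker's inequality, the marginal law $\mathbb P_{u,\beta_p}$ of the data satisfies
$$\|\mathbb P_{u,\beta_p}-\mathbb Q\|_{TV}\le\tfrac14(nE\eta^2)^{1/2}.\tag{A.14}$$

Compare $(u,\beta_p)=(0,0)$ with $(u,\beta_p)=(-\mu_n/(h\Delta),\mu_n)$. The second choice has $|u|\le1$ by (A.13). In both cases $E\eta=0$ and $nE\eta^2\le4h^2/w\to0$. So the two marginal laws are at total variation distance $o(1)$. The two priors are concentrated, up to probability $o(1)$, on $\Theta_0$ and $\Theta_1$ respectively. These sets have different true models, so the two average error probabilities of any rule sum to at least $1-o(1)$.

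**Proof of (c)** Let $\beta_p=0$, and let $u$ be uniform on $[-u_0,u_0]$, where $u_0\Delta=(hn)^{-1/2}$. By (A.13), $u_0\le1$. Uniformly in $u$, we have $nE\eta^2\le h+4h^2/w\to0$. By (A.14), the joint law of $u$ and the data is within $o(1)$ of a law under which they are independent.

The variable $\sqrt n\,u\Delta$ is uniform on $[-h^{-1/2},h^{-1/2}]$. For every estimator and every fixed $y$, it follows that
$$P(\sqrt n\,|f^T\hat\beta-u\Delta|\le y)\le y\sqrt h+o(1)\to0 .$$
Since $\sqrt n(f^T\beta-u\Delta)=O_p(1)$, the prior average of the probability in (c) tends to 1. The prior gives $\Theta_0$ probability $1-o(1)$, which proves (c). $\square$

### A.3. Proof of Theorem 3

**Proof of (a)** In Example 2 we have $\beta^*=f_0$, so all logits are $\pm1$ and $W_i=w$. Also $L\ge1$ for large $n$. Let $\mathcal M$ be the set of marked rows. The following hold with probability tending to 1:

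- $s/2\le|\mathcal M|\le2s$;
- every marked row has $\|\xi^\perp\|^2\ge s/2$, by Hoeffding's inequality;
- the matrix of marked rows has squared norm at most $CL^2s=Chn$, by (A.8);
- the unmarked rows satisfy the conclusion of Lemma 3, with $AA^T=I$.

The last two properties give (A.12), and hence (E) and (F). All entries are at most $3L$ in absolute value, so the ratio in (G) is $O(h/s)=o(1/\log n)$. Condition (H) holds because $\rho_n=s^{-1/2}$.

**Proof of (b)** Condition on such a design, and use the notation of Section A.1. Then $q_i\asymp h$ on $\mathcal M$, and $q_i\le Cs/n$ elsewhere. By (A.1), $E|t_i|^m\le Cq_i^{m/2}$ for $m=3,4$. Since $|R_i|\le t_i^2$,
$$\sum_{i\in\mathcal M}R_i^2=O_p(sh^2),\qquad\sum_{i\notin\mathcal M}R_i^2=O_p(s^2/n)=o_p(1).$$

The vector $(t_i)$ is $w^{-1}$ times an orthogonal projection of the centred responses. So $\sum_{\mathcal M}t_i^2$ is a quadratic form in independent, centred, bounded variables, with a matrix $B$ satisfying $0\le B\le w^{-2}I$. Its mean is $w\operatorname{tr}B=\sum_{\mathcal M}q_i\asymp sh\to\infty$, and its variance is at most $C\operatorname{tr}B^2\le Csh$.

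On $\mathcal M$ we have $R_i\ge\frac12b'''(-1)t_i^2-|t_i|^3$, where $b'''(-1)>0$. Also $\sum_{\mathcal M}|t_i|^3=O_p(sh^{3/2})$. Hence $\sum_{\mathcal M}R_i\ge csh$ with probability tending to 1.

Write $\bar U=U(\bar\beta)$ and consider (A.3). The term in braces vanishes outside coordinate $p$. In that coordinate it has mean zero and variance at most $H_{pp}=O(n)$. The unmarked part of $\sum_iR_iX_i$ has norm $o_p(\sqrt n)$. The marked part has squared norm $O_p(nsh^3)$, and its last coordinate is $L\sum_{\mathcal M}R_i\ge c\sqrt{nsh^3}$. Since $sh^3\to\infty$, with probability tending to 1,
$$\bar U_p^2\ge c\,nsh^3,\qquad\text{while}\qquad\|\bar U\|^2=O_p(nsh^3).$$

In particular $\|\bar U\|/n=o_p(1)$, and we also have $\|\bar\beta-\beta^*\|=o_p(1)$. By (A.12) and concavity, both of the following maxima are attained with probability tending to 1, and
$$2\Big\{\max_\beta\ell_n(\beta)-\ell_n(\bar\beta)\Big\}=\{1+o_p(1)\}\frac{\|\bar U\|^2}{wn},$$
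$$2\Big\{\max_{\beta_p=0}\ell_n(\beta)-\ell_n(\bar\beta)\Big\}=\{1+o_p(1)\}\frac{\|\bar U\|^2-\bar U_p^2}{wn}.$$
Their difference is $\bar U_p^2/(wn)+o_p(sh^3)$. Since $sh^3/\log n\to\infty$, it exceeds $\log n+2$ with probability tending to 1. This proves the first claim.

If $\lambda\le1/(np)$, the penalty in (1) is at most $1/n$. Then $-2\ell_n(\hat\beta_{\lambda,\tau})$ is within 2 of its global minimum. So $\hat\beta_{\lambda,\tau}$ also has a smaller BIC than every vector with support $\alpha^*$. $\square$

### A.4. Proofs of Corollaries 1 and 2

By (3), $\Lambda_r\le Cn^{1-r/2}\rho_n^{-r}$. Under the assumption of Corollary 1(a), this is $O(n^{2/(r+2)})$ for $r<4$ and $o(n^{1/3})$ for $r=4$. Also $n\rho_n^2$ is at least a constant multiple of $n^{2/(r+2)}$. Theorem 1(ii) therefore applies with $\gamma=1/2$ and $a_n=2cn^{2/(r+2)}$, for small enough $c$.

For Corollary 1(b), take $s=\lceil n^{r/(r+2)}\rceil$ in Theorem 2. Then $\Gamma_n\sim n^{2/(r+2)}$, so $n\mu_n^2=o(\Gamma_n)$. The first $s$ coefficients are asymptotic to $n^{-r/(2r+4)}$ and so exceed $\mu_n$.

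For Corollary 2, the assumptions of Theorem 1 hold with $a_n=\log n$, because $n\rho_n^2\ge C^2n^{3/5}$. If $s=O(\log n)$, then $\Lambda_2=O(a_n)$. Under (M$_4$), condition (H) and (3) give $\Lambda_4=O(n^{-1/5})$. In either case Theorem 1(ii) applies. $\square$
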